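# The optimal source weight for insensitizing controls of a volume-surface reaction-diffusion equation in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boutaayamou, Et-tahri and Maniar proved that a quasilinear parabolic equation with dynamic boundary conditions has insensitizing controls, bounded linearly by the source, when the source is small in a norm with weight $e^{C/t}$ and $C$ is large. We ask how small $C$ can be in that statement. In every bounded $C^2$ domain of dimension at most three we prove $C\ge \ell^2/4$. Here $\ell$ is the largest distance from the control region to an observed point, measured with the bulk and surface diffusivities $\sigma(0)$, $\delta(0)$.

We then consider a ball of radius $R$ in dimension two or three, controlled from the concentric ball of radius $r$. The energy is observed on the whole surface and on a rotation-invariant set containing the control region. In this setting the infimum of the admissible $C$ for the quasilinear equation is exactly
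$$\frac14\left(\int_r^R\sqrt{\frac1{\sigma(0)}+\frac{R^2}{\min\{\sigma(0),\delta(0)\}\,\rho^2}}\;d\rho\right)^2 .$$
For linear equations, a generic source below either bound has no insensitizing control at all.

**Keywords:** insensitizing controls, dynamic boundary conditions, quasilinear parabolic equations, sharp observability constants.

**MSC 2020:** 35K57, 35K59, 93B07, 93C20.

## 1. Introduction

This paper concerns the rate at which a source must vanish at the initial time if a volume-surface reaction-diffusion equation is to be insensitized. The equation is
$$
\begin{cases}
\psi_t-\nabla\cdot(\sigma(\psi)\nabla\psi)+a(\psi)=f+v\mathbb 1_\omega&\text{in }\Omega_T,\\
\psi_{\Gamma,t}-\nabla_\Gamma\cdot(\delta(\psi_\Gamma)\nabla_\Gamma\psi_\Gamma)+\sigma(\psi_\Gamma)\partial_\nu\psi+b(\psi_\Gamma)=f_\Gamma&\text{on }\Gamma_T,\\
\psi_\Gamma=\psi|_\Gamma,\qquad (\psi,\psi_\Gamma)(0)=(0,0).
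\end{cases}\tag{1.1}
$$
Here $\Omega\subset\mathbb R^d$ has boundary $\Gamma$, and a subscript $T$ on a set denotes its product with $(0,T)$. The state is $\Psi=(\psi,\psi_\Gamma)$, the source is $F=(f,f_\Gamma)$, and the control $v$ acts in $\omega\Subset\Omega$. Given $\mathcal O\subset\Omega$ and $\Sigma\subset\Gamma$, one wants the energy
$$\mathcal J=\frac\theta2\int_{\mathcal O_T}|\psi|^2+\frac{\theta_\Gamma}2\int_{\Sigma_T}|\psi_\Gamma|^2$$
to be stationary under perturbations of the initial state. By [3, Lemma 3.2], this amounts to $H(0)=0$, where $H=(h,h_\Gamma)$ solves
$$
\begin{cases}
-h_t-\sigma(\psi)\Delta h+a'(\psi)h=\theta\psi\mathbb 1_{\mathcal O}&\text{in }\Omega_T,\\
-h_{\Gamma,t}-\delta(\psi_\Gamma)\Delta_\Gamma h_\Gamma+\sigma(\psi_\Gamma)\partial_\nu h+b'(\psi_\Gamma)h_\Gamma=\theta_\Gamma\psi_\Gamma\mathbb 1_\Sigma&\text{on }\Gamma_T,\\
h_\Gamma=h|_\Gamma,\qquad H(T)=0.
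\end{cases}\tag{1.2}
$$
We work with this formulation throughout. With the spaces of Section 2, put
$$V=H^1(0,T;L^2(\omega))\cap L^2(0,T;H^2(\omega)),$$
$$|F|_C^2=\|e^{C/t}F\|^2_{L^2(0,T;\mathbb L^2)}+\|e^{C/t}F_t\|^2_{L^2(0,T;\mathbb L^2)},\qquad \|F\|^2_{\mathbb F_C}=|F|_C^2+\|F\|^2_{L^2(0,T;\mathbb H^2)}.$$
Let $\mathbb F_C$ be the Hilbert space of those $F\in\mathfrak E_T$ for which the last norm is finite.

**Definition 1.1.**

1. A control $v\in V$ is *insensitizing* for $F$ if (1.1)–(1.2) has a solution $\Psi\in\mathfrak E_T\cap C([0,T];\mathbb H^2)$, $H\in\mathfrak E_T$ with $H(0)=0$.
2. A number $C>0$ is *admissible* if there are $\varepsilon,M>0$ such that every $F$ with $\|F\|_{\mathbb F_C}<\varepsilon$ has an insensitizing control satisfying $\|v\|_V\le M|F|_C$.
3. $C_{\rm opt}\in[0,\infty]$ is the infimum of the admissible numbers.

The main theorem of Boutaayamou, Et-tahri and Maniar [3] says that $C_{\rm opt}<\infty$ when $\omega\cap\mathcal O\neq\varnothing$. We bound $C_{\rm opt}$ from below in all geometries and compute it for concentric balls.

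**A short account of related literature.** Insensitizing controls go back to Lions [12]. An exponential weight on the source appears in de Teresa's theorem for the semilinear heat equation [18], and it is kept in later work such as [3, 16]. See also [13] for quasilinear equations and [20] for dynamic boundary conditions. The weight comes from a Carleman estimate and its constant is not identified. The negative results of [18, 19] concern initial data. We know of no earlier determination of the constant in the source weight.

More is known about the analogous inequality for a single heat equation,
$$\|e^{-C/t}k\|_{L^2_tL^2(\Omega)}\le M\|k\|_{L^2_tL^2(\omega)}.$$
Fernández-Cara and Zuazua [6] bounded $C$ from below using oscillating Gaussians. Ervedoza and Zuazua [4] proved an upper bound under the geometric control condition, which is sharp in certain geometries such as intervals. Boulard, Hayat and Trélat [2] recently proved the lower bound given by the maximal distance to $\omega$, on a class of metric measure spaces. Theorem 3.2 is a counterpart of that bound for the forward-backward system, where one must also make a second, coupled function small on $\omega$.

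Concentric balls violate the geometric control condition when $d\ge2$. For the Dirichlet problem in the unit disc with $\omega=B_r$, the eigenfunction estimates of Laurent and Léautaud [10] give
$$C\ge\frac14\Big(\int_r^1\sqrt{\rho^{-2}-1}\,d\rho\Big)^2,$$
and they prove an upper bound of order $1+\log^2r$ with an unspecified constant. For our boundary condition and unit diffusivities, the exact value has $\rho^{-2}+1$ under the root. To our knowledge it is the first exact value of such a constant when the geometric control condition fails.

Several of our tools are borrowed. Entire multipliers and complex analysis in a half-plane come from the moment method [5, 11], and exponentially weighted energy estimates from Agmon [1]. We pass from an infinite to a finite time horizon by compactness, as in [4]. Prescribing the state in $\omega$ and reading off the control afterwards is the fictitious control method [7].

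**Plan of the paper.** Section 2 fixes the setting. Section 3 states the results and reduces the lower bounds to a dual inequality, with the proof in Appendix B. Section 4 and Appendix A contain the well-posedness results. Section 5 proves the lower bounds and Section 6 the matching upper bound. Section 7 lists what remains open.

## 2. Preliminaries, notation and assumptions

### 2.1. Preliminaries

Let $\mathbb L^p=L^p(\Omega)\times L^p(\Gamma)$ and
$$\mathbb H^m=\{(y,y_\Gamma)\in H^m(\Omega)\times H^m(\Gamma):y|_\Gamma=y_\Gamma\},\qquad\mathfrak E_T=H^1(0,T;\mathbb L^2)\cap L^2(0,T;\mathbb H^2).$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2$. The latter is extended bilinearly to complex functions. Set
$$\sigma_0=\sigma(0),\quad\delta_0=\delta(0),\quad a_0=a'(0),\quad b_0=b'(0),\quad\kappa=\min\{\sigma_0,\delta_0\},\quad\beta=|a_0|+|b_0|.$$
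The operator
$$\mathbf AY=(-\sigma_0\Delta y+a_0y,\ -\delta_0\Delta_\Gamma y_\Gamma+\sigma_0\partial_\nu y+b_0y_\Gamma),\qquad D(\mathbf A)=\mathbb H^2,$$
is self-adjoint on $\mathbb L^2$ [14, Proposition 2.1]. For $d=1$ the tangential terms are absent and this is elementary. Its quadratic form on $\mathbb H^1$ is
$$\mathfrak a(Y)=\int_\Omega(\sigma_0|\nabla y|^2+a_0|y|^2)+\int_\Gamma(\delta_0|\nabla_\Gamma y_\Gamma|^2+b_0|y_\Gamma|^2),$$
so $\mathbf A\ge-\beta$. For $d\le3$ the Gagliardo–Nirenberg inequalities give, on $\Omega$ and on $\Gamma$,
$$\|y\|_{L^\infty}\le M\|y\|_{L^2}^{1/4}\|y\|_{H^2}^{3/4},\qquad\|\nabla y\|^2_{L^4}\le M\|y\|_{L^\infty}\|y\|_{H^2}.\tag{2.1}$$
The resolvent maps $\mathbb L^2$ into $\mathbb L^\infty$, so it is Hilbert–Schmidt. Hence $\mathbf A$ has a real orthonormal eigenbasis $(e_j)$, with eigenvalues satisfying
$$\sum_j(1+|\lambda_j|)^{-2}<\infty.\tag{2.2}$$

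Suppose now that $\Omega$ is the ball $B_R$ centred at the origin. Let $\Upsilon$ be a real spherical harmonic of degree $n$, normalized in $L^2(\mathbb S^{d-1})$, and let $\mu=n(n+d-2)$. For $d=1$, $\Upsilon$ is even or odd on $\{\pm1\}$ and $\mu=0$. The pairs $(y(|x|)\Upsilon(x/|x|),\,c\Upsilon(x/R))$ form a subspace $\mathcal H_\Upsilon$ that reduces $\mathbf A$. On its intersection with $\mathbb H^1$,
$$\mathfrak a=\int_0^R\Big(\sigma_0|y'|^2+\big(\tfrac{\sigma_0\mu}{\rho^2}+a_0\big)|y|^2\Big)\rho^{d-1}d\rho+R^{d-1}\big(\tfrac{\delta_0\mu}{R^2}+b_0\big)|y(R)|^2.\tag{2.3}$$
In particular,
$$\mathbf A\ge\kappa\mu/R^2+\min\{a_0,b_0\}\quad\text{on }\mathcal H_\Upsilon.\tag{2.4}$$
The profile of an eigenfunction with eigenvalue $-z$ solves
$$y''+\frac{d-1}\rho y'=\Big(q_z+\frac{a_0}{\sigma_0}\Big)y,\qquad\sigma_0y'(R)=-\Big(z+\frac{\delta_0\mu}{R^2}+b_0\Big)y(R),\tag{2.5}$$
where $q_z(\rho)=z/\sigma_0+\mu/\rho^2$.

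### 2.2. Notation

- Capital letters denote pairs and lower-case letters their bulk components. We put $\|Y\|_\omega=\|y\|_{L^2(\omega)}$.
- $M$ is a positive constant that may change from line to line. Square roots are principal.
- $\mathbf BY=(\theta y\mathbb 1_{\mathcal O},\theta_\Gamma y_\Gamma\mathbb 1_\Sigma)$ and $\mathbf B_1Y=(\theta y\mathbb 1_{\mathcal O\setminus\omega},\theta_\Gamma y_\Gamma\mathbb 1_\Sigma)$.
- For $0<r<R$,
$$L(r)=\int_r^R\sqrt{\frac1{\sigma_0}+\frac{R^2}{\kappa\rho^2}}\,d\rho\quad\text{if }d\in\{2,3\},\qquad L(r)=\frac{R-r}{\sqrt{\sigma_0}}\quad\text{if }d=1.$$
- For $\operatorname{Re}z\ge0$ we put $\Lambda_r(z)=\int_r^R\sqrt{q_z(\rho)}\,d\rho$, which depends on $\mu$. Then
$$\Lambda_r(\lambda)\le L(r)\sqrt\lambda\qquad\text{whenever }\lambda\ge\kappa\mu/R^2.\tag{2.6}$$

### 2.3. Assumptions

The following hold throughout. They are the assumptions of [3] on the geometry and the laws, without the condition $\omega\cap\mathcal O\ne\varnothing$.

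- **(A1)** $\Omega$ is a bounded $C^2$ domain in $\mathbb R^d$, $d\in\{1,2,3\}$, and $T>0$.
- **(A2)** $\omega\Subset\Omega$, $\mathcal O\subset\Omega$ and $\Sigma\subset\Gamma$ are nonempty and open, $\theta>0$ and $\theta_\Gamma\ge0$.
- **(A3)** $\sigma,\delta\in C^3(\mathbb R)$ have positive lower bounds.
- **(A4)** $a,b\in C^2(\mathbb R)$ and $a(0)=b(0)=0$.

## 3. Main results

**Theorem 3.1.** *Let $\Omega=B_R$ and $0<r<R$.*

1. *Suppose that $d\in\{2,3\}$, $\omega\subset B_r$, $\Sigma=\Gamma$, $\theta_\Gamma>0$, and that $\mathcal O\setminus\overline{B_r}$ is rotation invariant (possibly empty). Then $C_{\rm opt}\ge L(r)^2/4$.*
2. *Suppose that $d\in\{1,2,3\}$ and $B_r\subset\omega\cap\mathcal O$. Then every $C>L(r)^2/4$ is admissible.*

*In particular, if $d\in\{2,3\}$, $\omega=B_r\subset\mathcal O$, $\mathcal O$ is rotation invariant, $\Sigma=\Gamma$ and $\theta_\Gamma>0$, then*
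$$C_{\rm opt}=\frac14\left(\int_r^R\sqrt{\frac1{\sigma(0)}+\frac{R^2}{\min\{\sigma(0),\delta(0)\}\rho^2}}\,d\rho\right)^2.\tag{3.1}$$

For a general domain, let $\mathcal D$ be the set of Lipschitz functions $\zeta:\overline\Omega\to\mathbb R$ such that
$$\zeta=0\text{ on }\omega,\qquad\sigma_0|\nabla\zeta|^2\le1\text{ a.e. in }\Omega,\qquad\delta_0|\nabla_\Gamma\zeta|^2\le1\text{ a.e. on }\Gamma.$$
The observed set is $\mathcal S=\mathcal O\cup\Sigma$ if $\theta_\Gamma>0$, and $\mathcal S=\mathcal O$ otherwise. Define
$$\ell=\sup\{\zeta(x):\zeta\in\mathcal D,\ x\in\mathcal S\}.$$

**Theorem 3.2.** *In every geometry satisfying (A1) and (A2), $C_{\rm opt}\ge\ell^2/4$.*

The factor $1/4$ cannot be increased. Indeed, Theorem 3.1(2) gives equality when $\Omega=(-R,R)$, $\omega=(-r,r)\subset\mathcal O$ and $\theta_\Gamma>0$.

For linear laws the obstruction requires no estimate on the control.

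**Theorem 3.3.** *Let $\sigma,\delta$ be constant and $a,b$ linear. Suppose that $0<C<\ell^2/4$, or that the hypotheses of Theorem 3.1(1) hold and $0<C<L(r)^2/4$. Then, for all $F$ outside a meagre subset of $\mathbb F_C$, there is no $v\in L^2(\omega_T)$ for which the solution $(\Psi,H)\in\mathfrak E_T^2$ of (1.1)–(1.2) satisfies $H(0)=0$.*

The proofs also give the sharp constant for a single equation.

**Corollary 3.4.** *Let $d\in\{2,3\}$, $\Omega=B_R$ and $\omega=B_r$. The inequality*
$$\int_0^Te^{-2C/t}\|e^{-t\mathbf A}Z\|^2dt\le M\int_0^T\|e^{-t\mathbf A}Z\|_\omega^2\,dt\qquad(Z\in\mathbb L^2)$$
*holds for some $M$ if $C>L(r)^2/4$, and for no $M$ if $0<C<L(r)^2/4$.*

**Reduction to a dual inequality.** To $Z\in\mathbb L^2$ we attach the adjoint states
$$K(t)=e^{-t\mathbf A}Z,\qquad\Phi(t)=\int_t^Te^{-(s-t)\mathbf A}\mathbf BK(s)\,ds.\tag{3.2}$$

**Lemma 3.5.** *If $C$ is admissible, there is $M$ such that*
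$$\Big|\int_0^T\langle F,\Phi\rangle\Big|\le M\|F\|_{\mathbb F_C}\|\phi\|_{L^2(\omega_T)}\qquad\text{for all }F\in\mathbb F_C,\ Z\in\mathbb L^2.\tag{3.3}$$
*For linear laws, (3.3) holds as soon as the sources for which some $v\in L^2(\omega_T)$ gives $H(0)=0$ form a non-meagre subset of $\mathbb F_C$.*

All the lower bounds will therefore follow once (3.3) is disproved.

**Comments on the statements.**

*The form of the weight is necessary.* If $\theta_\Gamma>0$, the function
$$\zeta(x)=\sigma_0^{-1/2}\min\{\operatorname{dist}(x,\omega),\operatorname{dist}(\omega,\Gamma)\}$$
shows that $C_{\rm opt}\ge\operatorname{dist}(\omega,\Gamma)^2/(4\sigma_0)>0$. So, whenever the surface energy is present, the weight in [3] cannot be replaced by $e^{C/t^\alpha}$ with $\alpha<1$.

*The surface energy alone forces the full weight.* Take linear laws, $d\in\{2,3\}$, $\Omega=B_R$, $\mathcal O\Subset\omega=B_r$ and $\Sigma=\Gamma$. If $\theta_\Gamma=0$, every source has an $L^2$ insensitizing control: cut off the uncontrolled solution inside $\omega$ so that it vanishes on $\mathcal O$. For every $\theta_\Gamma>0$, however small, Theorem 3.3 applies up to $L(r)^2/4$.

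*Dependence on the data.* The value (3.1) does not depend on $T,\theta,\theta_\Gamma,a,b$. It does not depend on $\delta_0$ as long as $\delta_0\ge\sigma_0$, and it is asymptotic to $R^2\log^2(R/r)/(4\delta_0)$ as $\delta_0\to0$. It always exceeds twice the distance bound $\ell^2/4=(R-r)^2/(4\sigma_0)$.

## 4. Well-posedness results

### 4.1. Linear systems

Put $\mathfrak G_t=H^1(0,t;\mathbb H^2)\cap H^2(0,t;\mathbb L^2)$.

**Proposition 4.1.** *Let $Y_t+\mathbf AY=G$ and $Y(0)=0$. With $M$ independent of $t\in(0,T]$,*
$$\|Y\|_{\mathfrak E_t}\le M\|G\|_{L^2(0,t;\mathbb L^2)},\tag{4.1}$$
$$\|Y\|_{L^8(0,t;\mathbb H^2)}+\|Y\|_{L^\infty(0,t;\mathbb L^\infty)}\le M\|G\|_{L^8(0,t;\mathbb L^2)},\tag{4.2}$$
$$\|Y\|_{\mathfrak G_t}\le M\|G\|_{H^1(0,t;\mathbb L^2)}\quad\text{if }G(0)=0.\tag{4.3}$$

*Proof.* The generator of an analytic semigroup on a Hilbert space has maximal $L^p$-regularity on bounded intervals for $1<p<\infty$ [17]. This gives (4.1) and the first half of (4.2). By (2.1), $\|e^{-t\mathbf A}\|_{\mathbb L^2\to\mathbb L^\infty}\le Mt^{-3/4}$. This function lies in $L^{8/7}(0,T)$, which gives the second half. For (4.3), apply (4.1) to $Y$ and $Y_t$. ∎

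### 4.2. Nonlinear system

System (1.1)–(1.2) can be written
$$\Psi_t+\mathbf A\Psi=\mathcal N_1(\Psi)+F+(v\mathbb 1_\omega,0),\qquad-H_t+\mathbf AH=\mathcal N_2(\Psi)H+\mathbf B\Psi,\tag{4.4}$$
where
$$\mathcal N_1(\Psi)=\begin{pmatrix}\nabla\cdot((\sigma(\psi)-\sigma_0)\nabla\psi)-a(\psi)+a_0\psi\\ \nabla_\Gamma\cdot((\delta(\psi_\Gamma)-\delta_0)\nabla_\Gamma\psi_\Gamma)-(\sigma(\psi_\Gamma)-\sigma_0)\partial_\nu\psi-b(\psi_\Gamma)+b_0\psi_\Gamma\end{pmatrix},$$
$$\mathcal N_2(\Psi)H=\begin{pmatrix}(\sigma(\psi)-\sigma_0)\Delta h-(a'(\psi)-a_0)h\\(\delta(\psi_\Gamma)-\delta_0)\Delta_\Gamma h_\Gamma-(\sigma(\psi_\Gamma)-\sigma_0)\partial_\nu h-(b'(\psi_\Gamma)-b_0)h_\Gamma\end{pmatrix}.$$
For $\|\Psi\|_{\mathbb L^\infty}\le1$, (2.1) and the trace theorem give
$$\|\mathcal N_1(\Psi)\|\le M\|\Psi\|_{\mathbb L^\infty}\|\Psi\|_{\mathbb H^2},\qquad\|\mathcal N_2(\Psi)H\|\le M\|\Psi\|_{\mathbb L^\infty}\|H\|_{\mathbb H^2}.\tag{4.5}$$

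The uncontrolled solution inherits the weight of the source without loss. The proof is in Appendix A.

**Proposition 4.2.** *Let $C>0$. If $F\in\mathbb F_C$ and $|F|_C$ is small enough, then (1.1) with $v=0$ has a solution $\Psi^F\in\mathfrak G_T$ with*
$$\|\Psi^F\|_{\mathfrak G_T}\le M|F|_C,\qquad\|\Psi^F(t)\|_{\mathbb L^\infty}\le Me^{-C/t}|F|_C.\tag{4.6}$$

## 5. Lower bounds for the cascade system with dynamic boundary conditions

### 5.1. Large adjoint states that stay bounded on the control region

Call $\lambda_j$ *low* if $\lambda_j\le\beta+1$ and *high* otherwise. Let $\Pi$ be the projection onto the high eigenfunctions, and put
$$p(z)=\prod_{\lambda_j\text{ low}}(z^2-\lambda_j^2),\qquad\mathbf Q=\int_0^\infty e^{-s\mathbf A}\mathbf B_1e^{-s\mathbf A}\Pi\,ds.$$
The polynomial $p$ vanishes at the low eigenvalues and is positive at the high ones. The integrand has norm at most $Me^{-s}$, so $\mathbf Q$ is bounded. For real $\xi\neq0$ let
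$$\mathbf R_1(\xi)=(\mathbf A+i\xi)^{-1},\qquad\mathbf R_2(\xi)=(\mathbf A-i\xi)^{-1}\mathbf B_1(\mathbf A+i\xi)^{-1}.$$
The operators $p(i\xi)\mathbf R_m(\xi)$ are bounded near $\xi=0$ and grow at most polynomially.

A *multiplier* is an entire function $E$ that is a locally uniformly convergent product of factors $\alpha+\alpha'z$ with $\alpha\ge1$ and $\alpha'>0$. Its partial products $P$ satisfy $|P(i\xi)|\le|E(i\xi)|$, and $0<P(\lambda)\uparrow E(\lambda)$ for $\lambda\ge0$. By the product formula for $\cosh$, finite products of functions $\cosh\sqrt{cz+c'}$ with $c>0$, $c'\ge0$ are multipliers. For $W\in\mathbb L^2$ put
$$I(E,W)^2=\int_{\mathbb R}|p(i\xi)E(i\xi)|^2\big(\|\mathbf R_1(\xi)\mathbf BW\|_\omega^2+\|\mathbf R_2(\xi)\mathbf BW\|_\omega^2\big)\,d\xi.$$

**Proposition 5.1.** *Let $0<L_1<L_2$. Suppose there are real unit vectors $W_n$, multipliers $E_n$, and real normalized eigenfunctions $e_n^*$ with eigenvalues $\lambda_n^*\to\infty$, such that for all large $n$, with $M$ independent of $n$:*

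- **(a)** $\|W_n-e^{-\eta\mathbf A}W_n\|\le M\lambda_n^*\eta^{1/4}$ *for* $0<\eta\le1$;
- **(b)** $I(E_n,W_n)\le M$;
- **(c)** $E_n(\lambda_j)\le Me^{L_2\sqrt{\lambda_j}}$ *for every high $\lambda_j$ with* $\langle\mathbf BW_n,e_j\rangle\ne0$;
- **(d)** $E_n(\lambda_n^*)\langle\mathbf BW_n,e_n^*\rangle^2\ge e^{L_1\sqrt{\lambda_n^*}}$.

*Then (3.3) implies $C\ge\frac14L_1^2-4(L_2^2-L_1^2)$.*

*Proof.* We drop the index $n$. No constant below depends on it.

*Step 1: two Fourier transforms.* Use the convention $\hat u(\xi)=\int e^{-i\xi t}u\,dt$, and let $K_0=\mathbf BW$. We claim that, on $t>0$, the inverse Fourier transforms of $p(i\xi)\mathbf R_1(\xi)K_0$ and $p(i\xi)\mathbf R_2(\xi)K_0$ equal
$$p(\mathbf A)e^{-t\mathbf A}K_0\qquad\text{and}\qquad\mathbf Q\,p(\mathbf A)e^{-t\mathbf A}K_0.$$
By continuity it suffices to take $K_0=e_j$ and to pair with $e_l$. With $z=i\xi$, the second function becomes $\langle\mathbf B_1e_j,e_l\rangle$ times
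$$\frac{p(z)}{(\lambda_l-z)(\lambda_j+z)}=\text{polynomial}+\frac{c}{\lambda_l-z}+\frac{p(\lambda_j)}{(\lambda_l+\lambda_j)(\lambda_j+z)}.$$
The middle term is present only when $\lambda_l$ is high, and the last only when $\lambda_j$ is high. The first two terms have inverse transforms supported in $t\le0$. The last gives $p(\lambda_j)e^{-\lambda_jt}/(\lambda_l+\lambda_j)$ on $t>0$. For high $\lambda_j$ we have $\langle\mathbf Qe_j,e_l\rangle=\langle\mathbf B_1e_j,e_l\rangle/(\lambda_l+\lambda_j)$, so the claim follows for $\mathbf R_2$. For $\mathbf R_1$, decompose $p(z)/(\lambda_j+z)$ in the same way.

*Step 2: the adjoint states.* Put $s=L_1/(2\sqrt{\lambda^*})$. Choose a partial product $P$ of $E$ with $P(\lambda^*)\ge E(\lambda^*)/2$, and take in (3.2)
$$Z=P(\mathbf A)p(\mathbf A)e^{-s^2\mathbf A}\mathbf BW.$$
Applying $P(-\partial_t)$ to the functions of Step 1 and shifting time by $s^2$ produces $K$ and $\mathbf QK$. Plancherel's theorem in $L^2(\mathbb R;L^2(\omega))$ and (b) give
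$$\int_0^\infty\big(\|K\|_\omega^2+\|\mathbf QK\|_\omega^2\big)dt\le I(E,W)^2\le M.$$
Since $\Pi K=K$, we have
$$\Phi(t)=\mathbf QK(t)-e^{-(T-t)\mathbf A}\mathbf QK(T)+\int_t^Te^{-(t'-t)\mathbf A}(\mathbf B-\mathbf B_1)K(t')\,dt'.$$
Here $\|(\mathbf B-\mathbf B_1)K\|\le\theta\|K\|_\omega$, and $\|K(T)\|\le M$ by (c). Therefore
$$\|k\|_{L^2(\omega_T)}+\|\phi\|_{L^2(\omega_T)}\le M.\tag{5.1}$$

The polynomial $Pp$ is nonnegative on the spectrum. Also $L_1\sqrt{\lambda^*}-\lambda^*s=L_1^2/(4s)$ and $\lambda^*s^2=L_1^2/4$. So (d) and (c) give, for $s\le t\le s+s^2$,
$$\langle K(t),\mathbf BW\rangle\ge M^{-1}e^{L_1^2/(4s)},\qquad\|K(t)\|\le Ms^{-M}e^{L_2^2/(4s)}.\tag{5.2}$$

*Step 3: the source.* Fix $g\in C_c^\infty(0,1)$ with $g\ge0$ and $\int g=1$. Put
$$g_s(t)=s^{-2}g\Big(\frac{t-s}{s^2}\Big),\qquad\eta=e^{-2(L_2^2-L_1^2)/s},\qquad F=(\partial_t+\mathbf A)\big(g_s\,e^{-\eta\mathbf A}W\big).$$
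For large $n$, $F$ is supported in $(s,s+s^2)\subset(0,T)$, and $\|F\|_{\mathbb F_C}\le Ms^{-5}\eta^{-2}e^{C/s}$. Integration by parts, (a) and (5.2) give
$$\int_0^T\langle F,\Phi\rangle=\int_0^Tg_s\langle e^{-\eta\mathbf A}W,\mathbf BK\rangle\ge e^{L_1^2/(4s)}\Big(M^{-1}-Ms^{-M}e^{-(L_2^2-L_1^2)/(4s)}\Big).$$
By (3.3) and (5.1), for large $n$,
$$e^{L_1^2/(4s)}\le Ms^{-5}e^{(C+4(L_2^2-L_1^2))/s}.$$
Since $s\to0$ as $n\to\infty$, the result follows. ∎

We check (b) by means of a pointwise inequality.

**Lemma 5.2.** *Let $0<\gamma<1$ and $q=|q|e^{2i\vartheta}$ with $|\vartheta|\le\pi/4$. Let $U$ be a real vector with $|U|\le\gamma\operatorname{Re}\sqrt q$. For every complex vector $X$ and $y\in\mathbb C$,*
$$\operatorname{Re}\Big[e^{-i\vartheta}\big(|X|^2+2\bar y\,U\cdot X+q|y|^2\big)\Big]\ge\frac{1-\gamma}{\sqrt2}\big(|X|^2+|q||y|^2\big).$$

*Proof.* The first and last terms contribute $(|X|^2+|q||y|^2)\cos\vartheta$. The middle term has modulus at most $2\gamma|q|^{1/2}|y||X|\cos\vartheta$, which is at most $\gamma$ times that contribution. ∎

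### 5.2. Proof of Theorem 3.2

Assume (3.3) and $\ell>0$. Fix $0<L_1<L_2<L_3<\ell$, and $\gamma<1$ with $\gamma L_3>L_2$. Choose $\zeta\in\mathcal D$ and $x_0\in\mathcal S$ with $\zeta(x_0)>L_3$. Let $W\in\mathbb H^2$ be a normalized smooth bump that is nonzero at $x_0$ and supported in $\{\zeta>L_3\}$. Then $\mathbf BW\ne0$, and $\mathbf BW$ vanishes on $\omega$.

We apply Proposition 5.1 with $W_n=W$ and $E_n(z)=E(z)=\cosh(L_2\sqrt z)$. Conditions (a) and (c) are immediate.

*Condition (b).* Let $\varphi=\gamma\sqrt{|\xi|/2}\,(L_3-\zeta)$, and suppose $(\mathbf A+i\xi)Y=G$. Test this equation against $e^{2\varphi-i\vartheta}\overline Y\in\mathbb H^1$, where $\vartheta=\frac\pi4\operatorname{sgn}\xi$. Apply Lemma 5.2 with $q=i\xi/\sigma_0$ in $\Omega$ and $q=i\xi/\delta_0$ on $\Gamma$. This gives
$$\Big(\frac{1-\gamma}{\sqrt2}|\xi|-\beta\Big)\|e^\varphi Y\|^2\le\|e^\varphi G\|\,\|e^\varphi Y\|.$$
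So $\|e^\varphi(\mathbf A\pm i\xi)^{-1}G\|\le\|e^\varphi G\|$ for large $|\xi|$. The weight commutes with $\mathbf B_1$. Moreover $\varphi\le0$ on the support of $W$, and $\varphi=\gamma L_3\sqrt{|\xi|/2}$ on $\omega$. Hence, for large $|\xi|$,
$$\|\mathbf R_m(\xi)\mathbf BW\|_\omega\le Me^{-\gamma L_3\sqrt{|\xi|/2}}\qquad(m=1,2).$$
As $|E(i\xi)|\le e^{L_2\sqrt{|\xi|/2}}$, the integral $I(E,W)$ is finite.

*Condition (d).* Put $c_j=\langle\mathbf BW,e_j\rangle$ and $\epsilon=(L_2-L_1)/3$. Suppose that $|c_j|\le e^{-\epsilon\sqrt{\lambda_j}}$ for all large $j$. By (2.2), the series $\sum c_j\cosh(x'\sqrt{\lambda_j})e_j$ then converges in $\mathbb H^2$ for $|x'|<\epsilon$. Its bulk component solves the elliptic equation
$$\partial_{x'}^2u+\sigma_0\Delta u=a_0u,$$
so it is real analytic. Thus $\mathbf BW$ belongs to $\mathbb H^2$ and is analytic in $\Omega$. It vanishes on $\omega$, so it is zero, a contradiction. Therefore $|c_j|>e^{-\epsilon\sqrt{\lambda_j}}$ along a subsequence, and (d) holds along it.

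Letting $L_1,L_2\to\ell$ in Proposition 5.1, we find that (3.3) forces $C\ge\ell^2/4$. With Lemma 3.5, this proves Theorem 3.2 and the first case of Theorem 3.3. ∎

### 5.3. Proof of Theorem 3.1(1)

Assume (3.3). It remains true when $\omega$ is enlarged, so we take $\omega=B_r$. Let $\Upsilon_n$ be a normalized real harmonic of degree $n$, and put
$$\mu=n(n+d-2),\qquad\mathcal H_n=\mathcal H_{\Upsilon_n},\qquad W_n=(0,R^{(1-d)/2}\Upsilon_n).$$
Then $\mathbf BW_n=\theta_\Gamma W_n$, and $\mathbf B_1$ preserves $\mathcal H_n$. Let $\lambda_n^*$ be the lowest eigenvalue of $\mathbf A$ in $\mathcal H_n$, with normalized eigenfunction $e_n^*$. Throughout, $n$ is large.

*Step 1: the lowest eigenpair.* We claim that
$$\lambda_n^*/\mu\to\kappa/R^2,\qquad\langle W_n,e_n^*\rangle^2\ge1/(M\lambda_n^*).\tag{5.3}$$
The lower bound for $\lambda_n^*$ is (2.4). In (2.3), the trial profile $(\rho/R)^n$ gives $\lambda_n^*\le\delta_0\mu/R^2+Mn$. A fixed profile supported in $(R-\epsilon,R)$ gives $\lambda_n^*\le\sigma_0\mu/(R-\epsilon)^2+M_\epsilon$. This proves the limit.

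Let $y$ be the profile of $e_n^*$, and let $c=(\lambda_n^*-a_0)/\sigma_0$. Equation (2.5) yields the Rellich identity
$$\frac d{d\rho}\Big[\rho^dy'^2+(d-2)\rho^{d-1}yy'+(c\rho^d-\mu\rho^{d-2})y^2\Big]=2c\rho^{d-1}y^2.$$
The bracket vanishes at $0$, since $y=O(\rho^n)$ and $y'=O(\rho^{n-1})$. The boundary condition gives $|y'(R)|\le M\lambda_n^*|y(R)|$. Integrating, we obtain
$$1=\int_0^Ry^2\rho^{d-1}d\rho+R^{d-1}y(R)^2\le M\lambda_n^*\,y(R)^2.$$
This is the second part of (5.3).

*Step 2: condition (a).* Let $\widetilde W\in\mathcal H_n\cap\mathbb H^1$ have profile $R^{(1-d)/2}(\rho/R)^N$ with $N=\eta^{-1/2}$. Then $\|\widetilde W-W_n\|^2\le M/N$ and $\mathfrak a(\widetilde W)\le M(N+\mu)$. Since $\mathbf A\ge0$ on $\mathcal H_n$,
$$\|W_n-e^{-\eta\mathbf A}W_n\|\le\|\widetilde W-W_n\|+\big(\eta\,\mathfrak a(\widetilde W)\big)^{1/2}\le M\sqrt\mu\,\eta^{1/4}.$$

*Step 3: decay of the resolvents.* Fix $\gamma\in(0,1)$. Write $q=q_{i\xi}(\rho)=|q|e^{2i\vartheta(\rho)}$. Then $|\vartheta|\le\pi/4$, $\vartheta$ has the sign of $\xi$, and
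$$|\vartheta'|\le\frac{|q'|}{2|q|}\le\frac1\rho\le\mu^{-1/2}|q|^{1/2}.$$
Define
$$\varphi(\rho)=\gamma\int_{\max\{\rho,r\}}^R\operatorname{Re}\sqrt q,$$
which is even in $\xi$. Let $(\mathbf A+i\xi)Y=G$ in $\mathcal H_n$, let $y$ now denote the profile of $Y$, and test against $e^{2\varphi-i\vartheta}\overline Y$. Apart from the terms containing $a_0$ and $b_0$, the left-hand side is
$$\sigma_0\int_0^Re^{2\varphi-i\vartheta}\big(|y'|^2+(2\varphi'-i\vartheta')\bar yy'+q|y|^2\big)\rho^{d-1}d\rho+R^{d-1}e^{-i\vartheta(R)}\Big(i\xi+\frac{\delta_0\mu}{R^2}\Big)|y(R)|^2.$$
We have $|\vartheta'\bar yy'|\le\frac12\mu^{-1/2}(|y'|^2+|q||y|^2)$, and for large $n$ this is absorbed by Lemma 5.2. In addition, $|q|\ge\mu/R^2$ and
$$\operatorname{Re}\Big[e^{-i\vartheta(R)}\Big(i\xi+\frac{\delta_0\mu}{R^2}\Big)\Big]\ge\frac{\delta_0\mu}{\sqrt2R^2}.$$
Taking real parts gives $(\mu/M-\beta)\|e^\varphi Y\|\le\|e^\varphi G\|$, uniformly in $\xi\in\mathbb R$. Now $\varphi(R)=0$, and $\varphi=\gamma\operatorname{Re}\Lambda_r(i\xi)$ on $B_r$. Hence
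$$\|\mathbf R_m(\xi)\mathbf BW_n\|_\omega\le Me^{-\gamma\operatorname{Re}\Lambda_r(i\xi)}\qquad(m=1,2).\tag{5.4}$$

*Step 4: the multipliers.* Fix $J\in\mathbb N$, put $\rho_l=r+l(R-r)/J$, and define
$$E_n(z)=\prod_{l=1}^J\cosh\Big(\gamma^2\,\frac{R-r}J\sqrt{q_z(\rho_l)}\Big).$$
For $\operatorname{Re}z\ge0$, the function $\operatorname{Re}\sqrt{q_z}=\big((|q_z|+\operatorname{Re}q_z)/2\big)^{1/2}$ decreases in $\rho$. Therefore
$$|E_n(z)|\le e^{\gamma^2\operatorname{Re}\Lambda_r(z)}\qquad(\operatorname{Re}z\ge0).\tag{5.5}$$
Since $\gamma^2<\gamma$ and $\operatorname{Re}\Lambda_r(i\xi)\ge(R-r)\sqrt{|\xi|/(2\sigma_0)}$, estimates (5.4) and (5.5) give (b).

If $\lambda$ is an eigenvalue of $\mathbf A$ in $\mathcal H_n$, then (2.4) and (2.6) give $\Lambda_r(\lambda)\le L(r)\sqrt{\lambda+\beta}$. So (c) holds with $L_2=L(r)$.

Finally, by (5.3),
$$\lim_{n\to\infty}\frac{\log\big(E_n(\lambda_n^*)\langle\mathbf BW_n,e_n^*\rangle^2\big)}{\sqrt{\lambda_n^*}}=\gamma^2\,\frac{R-r}J\sum_{l=1}^J\sqrt{\frac1{\sigma_0}+\frac{R^2}{\kappa\rho_l^2}}.$$
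Given $L_1<L(r)$, we choose $\gamma$ and $J$ so that this number exceeds $L_1$. Then (d) holds.

Letting $L_1\to L(r)$ in Proposition 5.1, we find that (3.3) forces $C\ge L(r)^2/4$. With Lemma 3.5, this proves Theorem 3.1(1) and completes the proof of Theorem 3.3. ∎

## 6. Null controllability of the quasilinear cascade system above the threshold

In this section $\Omega=B_R$, $B_r\subset\mathcal O$ and $C>L(r)^2/4$. We take $\omega=B_r$. This loses nothing, because our controls vanish outside $B_r$ and have the required regularity on all of $\Omega$. As before, $K(t)=e^{-t\mathbf A}Z$.

### 6.1. A sharp observability inequality

**Lemma 6.1.** *Suppose that $a_0,b_0\ge1$, and let $L'>L(r)$. Then*
$$\|e^{-L'\sqrt{\mathbf A}}Z\|\le M\sup_{t\ge0}\|K(t)\|_\omega\qquad(Z\in\mathbb L^2).$$

*Proof.* Let $N_0$ be the supremum. Choose $r'\in(0,r)$ with $L(r')<L'$. Let $\chi$ be a smooth radial function equal to $0$ near $[0,r']$ and to $1$ near $[r,R]$. Take an eigenbasis adapted to the spaces $\mathcal H_\Upsilon$. Let $e\in\mathcal H_\Upsilon$ be one of its elements, with profile $y$ and eigenvalue $\lambda\ge1+\kappa\mu/R^2$. The constants $M$ below do not depend on $e$.

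Let $y_z$ solve (2.5) on $[r',R]$ with $y_z(R)=1$, and let $Y_z\in\mathbb H^2\cap\mathcal H_\Upsilon$ have profile $\chi y_z$. The function $\mathsf f(z)=\langle Z,Y_z\rangle$ is entire. It has order at most $1/2$, by Gronwall's lemma applied to $|y_z'|+(1+|z|)^{1/2}|y_z|$.

Let $\operatorname{Re}z=1$. Then $|\sqrt{q_z}|\ge\sigma_0^{-1/2}$ and $|(\sqrt{q_z})'|\le|\sqrt{q_z}|/\rho$. So the functions $u_\pm=y_z'\pm\sqrt{q_z}\,y_z$ satisfy
$$|u_\pm'\mp\sqrt{q_z}\,u_\pm|\le M(|u_+|+|u_-|),\qquad|u_\pm(R)|\le M|z+\mu|.$$
It follows that
$$\Big|\frac d{d\rho}\big(|u_+|^2+|u_-|^2\big)\Big|\le2\big(\operatorname{Re}\sqrt{q_z}+M\big)\big(|u_+|^2+|u_-|^2\big).$$
Hence $|y_z|+|y_z'|\le M|z+\mu|e^{\operatorname{Re}\Lambda_{r'}(z)}$ on $[r',R]$.

The pair $(\mathbf A+z)Y_z$ has zero surface component. Its bulk component is supported in $\omega$ and involves only $y_z$, $y_z'$ and derivatives of $\chi$. Since
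$$\mathsf f(z)=\int_0^\infty e^{-zt}\langle K(t),(\mathbf A+z)Y_z\rangle\,dt,$$
we obtain
$$|\mathsf f(z)|\le MN_0|z+\mu|\,e^{\operatorname{Re}\Lambda_{r'}(z)}\qquad(\operatorname{Re}z=1).$$

On this line $2-z=\bar z$. So the function
$$\frac{\mathsf f(z)\,e^{-\Lambda_{r'}(2-z)}}{2-z+\mu}$$
is bounded there by $MN_0$. It is holomorphic in $\operatorname{Re}z<2$ and of order at most $1/2$ in $\operatorname{Re}z\le1$. By the Phragmén–Lindelöf principle, the same bound holds at $z=-\lambda$. With (2.6), this gives
$$|\mathsf f(-\lambda)|\le MN_0\,\lambda\,e^{L(r')\sqrt\lambda}.$$

Finally, $y=y(R)y_{-\lambda}$ on $[r',R]$, and $|y(R)|\le R^{(1-d)/2}$ because $\|e\|=1$. Thus
$$|\langle Z,e\rangle|\le|y(R)\mathsf f(-\lambda)|+|\langle Z,(1-\chi)e\rangle|\le MN_0\,\lambda\,e^{L(r')\sqrt\lambda}.$$
Multiply by $e^{-L'\sqrt\lambda}$, square, and sum using (2.2). ∎

The next estimate weakens the norm of the observation, which will give smooth controls. As usual, $H^{-7}$ is the dual of $H_0^7$.

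**Proposition 6.2.** *There are $D\in(0,C/3)$ and $M$ such that, for all $Z\in\mathbb L^2$,*
$$\|e^{-C/t}K\|_{L^2(0,T;\mathbb L^2)}+\|e^{-3D/t}k\|_{L^2(\omega_T)}\le M\|e^{-2D/t}k\|_{H^{-7}(\omega_T)}.\tag{6.1}$$

*Proof.* Multiplication by $e^{\pm ct}$ is bounded on each of these spaces. So we may add a constant to $\mathbf A$ and assume $a_0,b_0\ge1$. Choose $L(r)<L'<L''<2\sqrt C$, put $\epsilon=L''-L'$, and fix $D>0$ with $3D<\epsilon^2/4$. Set
$$u=e^{-2D/t}k,\qquad N_1=\|u\|_{H^{-7}(\omega_T)},\qquad N_2=\|e^{-L''\sqrt{\mathbf A}}Z\|.$$

*Step 1: interpolation.* For every integer $m\ge0$, the spectral theorem gives
$$\|\mathbf A^mK(t)\|\le M_m\sup_{\lambda>0}e^{2\sqrt{C\lambda}-\lambda t}\,N_2=M_me^{C/t}N_2.\tag{6.2}$$
Let $Q_s=\omega\times(s,T)$. By interior elliptic regularity, $\|u\|_{H^m(Q_s)}\le M_me^{C/s}N_2$.

A bounded Lipschitz domain has one extension operator that is bounded in Sobolev spaces of every real order [15]. So the usual interpolation inequality between $H^{-7}$ and $H^m$ holds on $Q_s$. By an affine change of time, its constant is uniform for $s\le T/2$. With $\alpha=7/(7+m)$ we get
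$$\|u\|_{L^2(Q_s)}\le Me^{\alpha C/s}N_1^{1-\alpha}N_2^\alpha.$$
By monotonicity this extends to all $s<T$. Choose $m$ so that $\alpha C<D$. Square the inequality, multiply by $\frac d{ds}e^{-2D/s}$ and integrate over $(0,T)$. The result is
$$\|e^{-3D/t}k\|_{L^2(\omega_T)}\le MN_1^{1-\alpha}N_2^\alpha.\tag{6.3}$$
By (6.2) and (6.3), it remains to prove $N_2\le MN_1$.

*Step 2: subordination.* We use the classical formula
$$e^{-\epsilon\sqrt{\mathbf A}}=\int_0^\infty\varpi(s)e^{-s\mathbf A}ds,\qquad\varpi(s)=\frac{\epsilon}{2\sqrt\pi}s^{-3/2}e^{-\epsilon^2/(4s)}.$$
Note that $\varpi(s)e^{3D/s}\in L^2(0,\infty)$. Apply Lemma 6.1 to $e^{-\epsilon\sqrt{\mathbf A}}Z$ and use the Cauchy–Schwarz inequality:
$$N_2\le M\sup_{t\ge0}\int_0^\infty\varpi(s)\|K(t+s)\|_\omega\,ds\le M\|e^{-3D/t}k\|_{L^2(\omega\times(0,\infty))}.$$
Since $\mathbf A\ge1$, the part $t>T$ contributes at most $M\|K(T)\|$. Then (6.3) and Young's inequality yield
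$$N_2\le MN_1+M\|K(T)\|.\tag{6.4}$$

*Step 3: compactness.* Suppose that $N_2=1$ and $N_1\to0$ along a sequence $Z_n$. After extraction, $e^{-L''\sqrt{\mathbf A}}Z_n\rightharpoonup\widetilde Z$. For $t>0$ the operator $e^{L''\sqrt{\mathbf A}-t\mathbf A}$ is compact, so
$$K_n(t)\to K_\infty(t):=e^{L''\sqrt{\mathbf A}-t\mathbf A}\widetilde Z.$$
By (6.2) and dominated convergence, $k_\infty=0$ in $\omega_T$. Solutions of the heat equation are analytic in $x$, and $K_\infty(t)\in\mathbb H^2$. Hence $K_\infty=0$ on $(0,T]$. But (6.4) gives $1\le M\|K_\infty(T)\|$, a contradiction. ∎

*Proof of Corollary 3.4.* The positive part follows from (6.1). The inequality does not involve $\mathbf B$, so for the negative part we may use Section 5.3 with $\mathcal O=\omega$, $\Sigma=\Gamma$ and $\theta_\Gamma=1$. Choose $2\sqrt C<L_1<L(r)$. Along the solutions constructed there, the right-hand side is bounded by (5.1). By (5.2), the left-hand side is at least $M^{-1}s^2e^{2(L_1^2/4-C)/s}$, which tends to infinity. ∎

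### 6.2. Control of the backward equation

Let $\mathbb Y$ be the space of sources $G=(g,g_\Gamma)$ with finite norm
$$\|G\|_{\mathbb Y}=\|e^{3D/t}g\|_{L^2(\omega_T)}+\|e^{C/t}(g\mathbb 1_{\Omega\setminus\omega},g_\Gamma)\|_{L^2(0,T;\mathbb L^2)}.$$
Let $\mathbb X$ be the Banach space of pairs $(w,H)$ with $e^{2D/t}w\in H_0^7(\omega_T)$ and $e^{D/t}H\in\mathfrak E_T$, normed by the sum of these two norms. We extend $w$ by zero outside $\omega$. Since $d+1\le4$,
$$\|w\|_{C^4(\overline{\Omega_T})}+\|e^{2D/t}w\|_{L^\infty}\le M\|(w,H)\|_{\mathbb X}.\tag{6.5}$$

**Proposition 6.3.** *There is a bounded linear map $\mathcal T:\mathbb Y\to\mathbb X$ such that $(w,H)=\mathcal TG$ satisfies*
$$-H_t+\mathbf AH=G+(\theta w,0),\qquad H(0)=H(T)=0.$$

*Proof.* By (6.1), the map $e^{-2D/t}k|_{\omega_T}\mapsto-\theta^{-1}\int_0^T\langle G,K\rangle$ is a well-defined functional on a subspace of $H^{-7}(\omega_T)$, with norm at most $M\|G\|_{\mathbb Y}$. Extend it by continuity, and by zero on the orthogonal complement. It is then represented by some $\widetilde w\in H_0^7(\omega_T)$, which depends linearly on $G$.

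Put $w=e^{-2D/t}\widetilde w$ and $U=G+(\theta w,0)$, and solve $-H_t+\mathbf AH=U$ with $H(T)=0$. Then $\langle H(0),Z\rangle=\int_0^T\langle U,K\rangle=0$ for all $Z$, so $H(0)=0$. Moreover $\|e^{2D/t}U\|_{L^2(0,T;\mathbb L^2)}\le M\|G\|_{\mathbb Y}$.

Because $H$ vanishes at both ends, its coefficients in the basis $(e_j)$ have two expressions:
$$H_j(t)=\int_t^Te^{-\lambda_j(s-t)}U_j(s)\,ds=-\int_0^te^{-\lambda_j(s-t)}U_j(s)\,ds.$$
By concavity of $s\mapsto-1/s$,
$$e^{-\lambda_j(s-t)-2D/s}\le e^{-2D/t}e^{(2D/t^2-\lambda_j)(s-t)}.$$
Use the first expression when $\lambda_j\ge2D/t^2$ and the second otherwise. In both cases the last exponential is at most $1$. The Cauchy–Schwarz inequality and summation over $j$ give $\|H(t)\|\le Me^{-2D/t}\|G\|_{\mathbb Y}$.

Consequently $e^{D/t}H$ solves the backward equation with right-hand side $e^{D/t}(U+Dt^{-2}H)$, whose $L^2(0,T;\mathbb L^2)$ norm is at most $M\|G\|_{\mathbb Y}$. Estimate (4.1), with time reversed, finishes the proof. ∎

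### 6.3. Proof of Theorem 3.1(2)

We construct a state that equals the uncontrolled solution outside $\omega$. The nonlinear terms there carry the full factor $e^{-C/t}$, so they cause no loss in the constant.

*Step 1: the state.* The Kirchhoff transform $S(u)=\sigma_0^{-1}\int_0^u\sigma$ is a $C^4$ diffeomorphism of $\mathbb R$. Define $\Theta$ and $\Xi$ by
$$\Theta(u,w)=S^{-1}(S(u)+w)=u+w+\Xi(u,w).$$
Then $\Xi(u,0)=0$, and $|\partial_w\Xi|\le M(|u|+|w|)$ on bounded sets.

Let $\Psi^F$ be given by Proposition 4.2. For $(w,H)\in\mathbb X$, put $\Psi^w=(\Theta(\psi^F,w),\psi_\Gamma^F)$. It equals $\Psi^F$ outside $\omega$ and vanishes at $t=0$. Since $\nabla\cdot(\sigma(\psi)\nabla\psi)=\sigma_0\Delta S(\psi)$, it solves (1.1) with the control
$$v=\partial_t(\psi^w-\psi^F)-\sigma_0\Delta w+a(\psi^w)-a(\psi^F),\tag{6.6}$$
which vanishes outside $\omega$.

*Step 2: the fixed point.* As $\omega\subset\mathcal O$, the second equation of (4.4) along $\Psi^w$ reads
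$$-H_t+\mathbf AH=\mathcal G(w,H)+(\theta w,0),$$
where
$$\mathcal G(w,H)=\mathbf B\Psi^F+(\theta\,\Xi(\psi^F,w),0)+\mathcal N_2(\Psi^w)H.$$
By (4.6), $\|\mathcal G(0,0)\|_{\mathbb Y}\le M|F|_C$.

Let $\varrho\in(0,1]$ be small and $|F|_C\le\varrho$. Let $(w,H)$ and $(\widetilde w,\widetilde H)$ lie in the ball of radius $\varrho$ of $\mathbb X$. In $\omega_T$, (4.6) and (6.5) give
$$|\mathcal G(w,H)-\mathcal G(\widetilde w,\widetilde H)|\le M\varrho e^{-2D/t}\big(|w-\widetilde w|+|h-\widetilde h|+|\Delta(h-\widetilde h)|\big)+M|w-\widetilde w|\big(|\widetilde h|+|\Delta\widetilde h|\big).$$
Each product has one factor of size $e^{-2D/t}$ in $L^\infty$ and one of size $e^{-D/t}$ in $L^2$. This matches the weight $e^{3D/t}$ of $\mathbb Y$.

Outside $\omega$ and on $\Gamma$, the difference equals $\mathcal N_2(\Psi^F)(H-\widetilde H)$. By (4.5) and (4.6), its norm at time $t$ is at most $M\varrho e^{-C/t}\|(H-\widetilde H)(t)\|_{\mathbb H^2}$. Altogether,
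$$\|\mathcal G(w,H)-\mathcal G(\widetilde w,\widetilde H)\|_{\mathbb Y}\le M\varrho\,\|(w-\widetilde w,H-\widetilde H)\|_{\mathbb X}.$$
Fix $\varrho$ small, and then take $|F|_C$ small. The map $\mathcal T\circ\mathcal G$ is a contraction of the closed ball of radius $\varrho$. Its fixed point satisfies $\|(w,H)\|_{\mathbb X}\le M|F|_C$, and $(\Psi^w,H)$ solves (1.1)–(1.2) with $H(0)=0$.

*Step 3: the estimate on the control.* The pair $\mathbf u=(\psi^F,w)$ has norm at most $M|F|_C$ in
$$H^1(0,T;H^2(\Omega))\cap H^2(0,T;L^2(\Omega)).$$
The same holds for $\psi^w=\Theta(\mathbf u)$. Indeed, $\psi^w(0)=0$ and
$$\psi^w_t=\Theta'(\mathbf u)\mathbf u_t,\qquad\psi^w_{tt}=\Theta'(\mathbf u)\mathbf u_{tt}+\Theta''(\mathbf u)(\mathbf u_t,\mathbf u_t).$$
Here $\Theta'(\mathbf u)$ is bounded in $L^\infty(0,T;H^2)$, the space $H^2(\Omega)$ is an algebra, and $\mathbf u_t\in L^\infty(0,T;L^2)\cap L^2(0,T;L^\infty)$. In particular, $\Psi^w\in\mathfrak E_T\cap C([0,T];\mathbb H^2)$.

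By (A4) and (2.1), $a(\psi^w)$ and $a(\psi^F)$ have norm at most $M|F|_C$ in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$. So does $\Delta w$, by (6.5). Formula (6.6) now gives $\|v\|_V\le M|F|_C$, and $C$ is admissible. ∎

## 7. Conclusion and final comments

The weight $e^{C/t}$ in the theorem of [3] is necessary whenever the surface energy is present. In the concentric setting of Theorem 3.1, its constant can be lowered to any number above (3.1) and to none below. This value is the same for the quasilinear equation and for its linearization.

Three questions are not settled here. We do not know whether the endpoint $C=C_{\rm opt}$ is admissible. For nonlinear laws, our lower bounds use the linear estimate on the control that is part of the theorem in [3], so they do not exclude controls much larger than the source. Finally, the exact value relies on rotational symmetry. For a general domain we prove only the distance bound, which the ball shows is not always sharp when $d\ge2$.

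## Appendix A. Proof of Proposition 4.2

By (A3), (A4) and (2.1), the map $\mathcal N_1:\mathbb H^2\to\mathbb L^2$ is $C^2$, with second derivative bounded on bounded sets. Moreover $\mathcal N_1(0)=0$ and $\mathcal N_1'(0)=0$. A function vanishing at $t=0$ satisfies
$$\|\Psi\|_{C([0,t];\mathbb H^2)}\le\sqrt T\,\|\Psi\|_{\mathfrak G_t}.$$
So, for such $\Psi,\widetilde\Psi$ in the unit ball of $\mathfrak G_T$ and for $t\le T$, the chain rule gives
$$\|\mathcal N_1(\Psi)-\mathcal N_1(\widetilde\Psi)\|_{H^1(0,t;\mathbb L^2)}\le M\big(\|\Psi\|_{\mathfrak G_T}+\|\widetilde\Psi\|_{\mathfrak G_T}\big)\|\Psi-\widetilde\Psi\|_{\mathfrak G_t}.\tag{A.1}$$

Every $F\in\mathbb F_C$ has $F(0)=0$ and $\|F\|_{H^1(0,t;\mathbb L^2)}\le e^{-C/t}|F|_C$. By (4.3), (A.1) and the contraction principle, there is a solution with $\|\Psi^F\|_{\mathfrak G_T}\le M|F|_C$ when $|F|_C$ is small. The same two estimates on $(0,t)$ give
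$$\|\Psi^F\|_{\mathfrak G_t}\le Me^{-C/t}|F|_C+M|F|_C\|\Psi^F\|_{\mathfrak G_t}.$$
Absorbing the last term and using $\mathbb H^2\subset\mathbb L^\infty$ proves (4.6). ∎

## Appendix B. Proof of Lemma 3.5

Let $(\Psi,H)$ solve (4.4) with $\Psi(0)=H(0)=H(T)=0$. Pair the first equation with $\Phi$ and the second with $K$. Integration by parts gives
$$\int_0^T\langle F,\Phi\rangle+\int_{\omega_T}v\phi=-\int_0^T\langle\mathcal N_1(\Psi),\Phi\rangle-\int_0^T\langle\mathcal N_2(\Psi)H,K\rangle.\tag{B.1}$$

Suppose that $C$ is admissible, and fix $F\in\mathbb F_C$ and $Z\in\mathbb L^2$. For small $\epsilon>0$, the source $\epsilon F$ has an insensitizing control with $\|v_\epsilon\|_V\le M\epsilon|F|_C$. Let $(\Psi_\epsilon,H_\epsilon)$ be the corresponding solution. The function
$$m(t)=\|\Psi_\epsilon\|_{L^8(0,t;\mathbb H^2)}+\|\Psi_\epsilon\|_{C([0,t];\mathbb L^\infty)}$$
is continuous and vanishes at $0$. Since $H^1(0,T)\subset L^8(0,T)$, (4.2) and (4.5) give
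$$m(t)\le M\epsilon|F|_C+Mm(t)^2\qquad\text{as long as }m(t)\le1.$$
By continuity, $m(T)=O(\epsilon)$. Then (4.1) and (4.5) give $\|H_\epsilon\|_{\mathfrak E_T}=O(\epsilon)$. So the right-hand side of (B.1), written for $\epsilon F$, is $O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ proves (3.3).

For linear laws, the right-hand side of (B.1) is zero. Every source that has a control in $L^2(\omega_T)$ therefore lies in one of the sets
$$\Big\{F\in\mathbb F_C:\ \Big|\int_0^T\langle F,\Phi\rangle\Big|\le N\|\phi\|_{L^2(\omega_T)}\ \text{ for all }Z\in\mathbb L^2\Big\},\qquad N\in\mathbb N.$$
These sets are closed, convex and symmetric. If their union is not meagre, one of them contains a ball centred at $0$. This is (3.3). ∎

## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] V. Boulard, A. Hayat, E. Trélat, Optimal geometric barriers for weighted observability of heat semigroups on metric measure spaces, arXiv:2607.13279 (2026).

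[3] I. Boutaayamou, F. Et-tahri, L. Maniar, Insensitizing controls of a volume-surface reaction-diffusion equation with dynamic boundary conditions, arXiv preprint (November 2024).

[4] S. Ervedoza, E. Zuazua, Sharp observability estimates for heat equations, Arch. Ration. Mech. Anal. 202 (2011) 975–1017.

[5] H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Ration. Mech. Anal. 43 (1971) 272–292.

[6] E. Fernández-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000) 465–514.

[7] M. González-Burgos, R. Pérez-García, Controllability results for some nonlinear coupled parabolic systems by one control force, Asymptot. Anal. 46 (2006) 123–162.

[10] C. Laurent, M. Léautaud, Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller, Anal. PDE 14 (2021) 355–423.

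[11] P. Lissy, Explicit lower bounds for the cost of fast controls for some 1-D parabolic or dispersive equations, and a new lower bound concerning the uniform controllability of the 1-D transport-diffusion equation, J. Differential Equations 259 (2015) 5331–5352.

[12] J.-L. Lions, *Sentinelles pour les systèmes distribués à données incomplètes*, Masson, 1992.

[13] X. Liu, Insensitizing controls for a class of quasilinear parabolic equations, J. Differential Equations 253 (2012) 1287–1316.

[14] L. Maniar, M. Meyries, R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, Evol. Equ. Control Theory 6 (2017) 381–407.

[15] V. S. Rychkov, On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains, J. London Math. Soc. 60 (1999) 237–257.

[16] M. C. Santos, N. Carreño, R. Morales, An insensitizing control problem involving tangential gradient terms for a reaction-diffusion equation with dynamic boundary conditions, arXiv:2407.09882 (2024).

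[17] L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, Rend. Sem. Mat. Univ. Padova 34 (1964) 205–223.

[18] L. de Teresa, Insensitizing controls for a semilinear heat equation, Comm. Partial Differential Equations 25 (2000) 39–72.

[19] L. de Teresa, E. Zuazua, Identification of the class of initial data for the insensitizing control of the heat equation, Commun. Pure Appl. Anal. 8 (2009) 457–471.

[20] M. Zhang, J. Yin, H. Gao, Insensitizing controls for the parabolic equations with dynamic boundary conditions, J. Math. Anal. Appl. 475 (2019) 861–873.
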